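# Agnostic Physics-Driven Learning to Any Order and at Finite Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic Equilibrium Propagation (Æqprop), introduced by Scellier, Mishra, Bengio and Ollivier, makes a physical system with an unknown energy function take a gradient step of size $\varepsilon\beta$, up to an error $O(\varepsilon^2\beta+\varepsilon\beta^2)$. Here $\beta$ is the nudging strength and $1/\varepsilon$ is the stiffness of the coupling between the parameters and their control knobs. The first error term is a sample-dependent bias, which smaller nudges do not remove. We show that $k$ ordinary Æqprop steps, run at $k$ different stiffnesses, reduce the error to $O(\varepsilon^{k+1}\beta+\varepsilon^2\beta^2+\varepsilon\beta^{k+1})$. When the stiffnesses are fixed, we find the exact smallest bias attainable by any prescribed sequence of homeostatic and clamped phases. When the stiffness can vary in a fixed stable interval, however narrow, the system can follow the true gradient flow for a time $\eta$ with an error $\eta\tau$, for any $\tau>0$. The optimal number of phases is of order $\log(1/\tau)+\eta\,\tau^{-\gamma+o(1)}$, with an explicit exponent $\gamma$.

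## 1 Introduction

A physical system that relaxes to a minimum of its energy can serve as a machine learning model. Equilibrium propagation (Eqprop) estimates the loss gradient of such a model from two equilibria [2]. The gradient must still be measured and written into the parameters by some external device.

Æqprop [1] dispenses with this device. Each parameter is attached to a control knob and relaxes along with the rest of the system. The knobs first hold the parameters still while an input is presented. They are then clamped while the output is nudged towards its target. The main theorem of [1] says that the parameters move by approximately one step of stochastic gradient descent (SGD).

This leaves two difficulties. First, the approximation is only of first order in the coupling parameter $\varepsilon$, in all three variants proposed in [1]. Second, a real coupling has finite stiffness. As observed in [1, Appendix A], the gradient is then multiplied by a matrix that depends on the example. This displaces the points at which learning stops, even with infinitesimal nudges.

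We address both difficulties with *composite Æqprop*, a sequence of ordinary Æqprop steps at different stiffnesses, some with the nudge reversed. The parameters accumulate the successive displacements, so nothing more is stored and no gradient is computed. We prove three results.

1. With $k$ steps, the update is accurate to order $k$ in both $\varepsilon$ and $\beta$, up to the square of the learning rate (Theorem 1). The case $k=1$ is the main theorem of [1].
2. With $k$ fixed stiffnesses, the smallest possible bias has a closed form. It is attained by $k$ steps, and no longer sequence of phases does better (Theorem 3).
3. With a fixed interval of stiffnesses, the bias can be made arbitrarily small. We determine the number of phases this takes, up to an arbitrarily small loss in the exponent (Theorem 4). Training then converges at the usual SGD rate without an infinitely stiff coupling (Corollary 6).

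## 2 Composite Æqprop: Gradient Descent to Any Order

We work in the setting of [1]. Given a parameter $\theta$ and an input $x$, the state of the system settles at a minimizer $s(\theta,x)$ of an unknown energy $E(\theta,x,s)$. For a cost function $C$ and a target $y$, the loss and the objective are
$$\mathcal L(\theta,x,y)=C(s(\theta,x),y),\qquad J(\theta)=\mathbb E_{(x,y)}\,\mathcal L(\theta,x,y).$$
The parameter is coupled to control knobs $u$, and the pair $(\theta,s)$ minimizes the global energy
$$\|u-\theta\|^2/2\varepsilon+E(\theta,x,s)+\beta\,C(s,y).\tag{1}$$
We call $\kappa=1/\varepsilon$ the *stiffness*. As in [1], minimizers may be local, and the system is assumed to stay on the same branch.

The operator can run two kinds of phases, each at chosen values of $(\varepsilon,\beta)$:

- In a *homeostatic phase*, $u$ is adjusted so that $\theta$ keeps its value while the system settles.
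- In a *clamped phase*, $u$ keeps its value and $(\theta,s)$ relaxes.

A *protocol* is a finite list of phases, chosen in advance and starting with a homeostatic one. It is run on the current example $(x_t,y_t)$ and takes $\theta_{t-1}$ to $\theta_t$. The *elementary step* $T(\varepsilon,\beta,\beta')$ is a homeostatic phase at $(\varepsilon,\beta)$ followed by a clamped phase at $(\varepsilon,\beta')$. We allow $\beta'<\beta$.

From now on we omit the example from the notation and write $\nabla$ for $\partial_\theta$. Theorem 1 of [1] states that $T(\varepsilon,0,\beta)$ gives
$$\theta_t=\theta_{t-1}-\varepsilon\beta\,\nabla\mathcal L(\theta_{t-1})+O(\varepsilon^2\beta+\varepsilon\beta^2).\tag{2}$$
The centered step $T(\varepsilon,-\beta/2,\beta/2)$ improves the last term to $\varepsilon\beta^3$ and leaves the term $\varepsilon^2\beta$ unchanged.

**The composite procedure.** Fix distinct positive numbers $a_1,\dots,a_k$ and real numbers $b_j,b_j'$. For $j=1,\dots,k$:

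1. Set the coupling parameter to $a_j\varepsilon$ and the nudging to $b_j\beta$, holding $\theta$ still.
2. Clamp the knobs, move the nudging to $b_j'\beta$, and let the system relax.

**Theorem 1.** *For any $k\ge1$ and any distinct $a_1,\dots,a_k>0$, there are numbers $b_j,b_j'$, depending only on $a_1,\dots,a_k$, with the following property. Suppose that $E$ and $C$ are smooth and that $\partial_s^2E$ is positive definite at $s(\theta_{t-1},x_t)$. Then, as $\varepsilon,\beta\to0$, the composite procedure gives*
$$\theta_t=\theta_{t-1}-\varepsilon\beta\,\nabla\mathcal L(\theta_{t-1})+O\big(\varepsilon^{k+1}\beta+\varepsilon^2\beta^2+\varepsilon\beta^{k+1}\big).\tag{3}$$
*If only one of the $k$ elementary steps is run, chosen uniformly at random, then (3) holds for $\mathbb E\,\theta_t$, with learning rate $\varepsilon\beta/k$.*

The randomized version uses two phases per example, like Æqprop. For $k=2$ one can take
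$$T(\varepsilon,-\beta,\beta)\quad\text{followed by}\quad T(2\varepsilon,\beta/4,-\beta/4).\tag{4}$$
In terms of the learning rate $\eta=\varepsilon\beta$, the best choice of $\varepsilon$ and $\beta$ gives an error bound $O(\eta^{3/2})$ for (2), $O(\eta^{5/3})$ for the centered step, and $O(\eta^2)$ for (4).

All proofs are in Appendix B. Appendix A extends Theorem 1 to unknown, non-quadratic couplings. It also removes the term $\varepsilon^2\beta^2$ when the update is compared with the gradient flow.

**Remark.** The stiffness can be varied without modifying the physical coupling. Suppose a homeostatic phase ends at $(u_0,\theta_0)$, and the operator then applies the proportional feedback $u=u_0+g(\theta_0-\theta)$. The new equilibrium is that of an elementary step with stiffness $(1+g)/\varepsilon$.

## 3 Finite Coupling: The Smallest Possible Bias

We now keep the stiffness finite. Define
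$$F(\beta,\theta)=\min_s\{E(\theta,s)+\beta C(s)\},\qquad H(\theta)=\nabla^2F(0,\theta).$$
At fixed $\kappa$, the step $T(1/\kappa,0,\beta)$ moves $\theta$ by $-\beta(\kappa+H)^{-1}\nabla\mathcal L+O(\beta^2)$ [1, Theorem 3]. The bias comes from the curvature $H$, which is unknown and depends on the example. We assume that the operator knows an interval containing its eigenvalues.

Let $\varphi_v$ denote the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ at time $v$, and let $0<\eta\le1$ be the learning rate.

**Assumption 2.** *We are given an interval $S=[\lambda_-,\lambda_+]$ of length $\Delta_\lambda>0$ and positive numbers $\bar\beta,r,K_1,K_2,\dots$. The trajectory $(\varphi_v(\theta_{t-1}))_{0\le v\le\eta}$ exists. For $|\beta|\le\bar\beta$ and $\theta$ within distance $r$ of this trajectory:*

- *the equilibrium state and $F$ are smooth in $(\beta,\theta)$;*
- *the derivatives of order $n\ge1$ of $\nabla F$ with respect to $(\beta,\theta)$ have norm at most $K_n$;*
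- *the eigenvalues of $H(\theta)$ lie in $S$.*

For a given smooth system, such bounds hold near any compact trajectory. The substantive requirement is that the available stiffnesses be *stable*, meaning that $\kappa+\lambda_->0$. This makes the held parameter a strict minimum of (1), as in [1]. We write $\mu$ for the smallest available value of $\kappa+\lambda_-$. All nudges are taken in $[-\bar\beta,\bar\beta]$.

Our lower bounds use only the following *test systems*, in which $\theta$ and $s$ are scalars:
$$E=\tfrac h2\theta^2+\bar\beta\,(s-\sqrt\sigma\,\theta)^2,\qquad C=\tfrac12s^2,\qquad h\in S,\quad 0\le\sigma\le\min\{1/2,\ \mu/(4\bar\beta)\}.\tag{5}$$
They have $H=h$ and $\mathcal L=\sigma\theta^2/2$. They satisfy Assumption 2 with common constants whenever $|\sigma\theta_{t-1}|\le1$.

**Theorem 3.** *Let $\kappa_1,\dots,\kappa_k$ be distinct stable stiffnesses. Set*
$$\xi_j=\frac{2\kappa_j+\lambda_++\lambda_-}{\Delta_\lambda},\qquad q_j=\xi_j-\sqrt{\xi_j^2-1},\qquad \rho=\frac1{\cosh\big(\sum_j\operatorname{arcosh}\xi_j\big)},$$
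$$c_j=\frac{\rho\,\Delta_\lambda}2\,(\xi_j^2-1)\prod_{i\ne j}\frac{1-q_iq_j}{q_i-q_j}.\tag{6}$$

*(i) Under Assumption 2, the $k$ steps $T(1/\kappa_j,0,\eta c_j)$ give, as $\eta\to0$,*
$$\|\theta_t-\theta_{t-1}+\eta\nabla\mathcal L(\theta_{t-1})\|\le\rho\,\eta\,\|\nabla\mathcal L(\theta_{t-1})\|+O(\eta^2).$$

*(ii) Let $\eta>0$ and $\rho'<\rho$. For every protocol that uses only these stiffnesses, there is a test system with $\sigma>0$ such that, for all $\theta_{t-1}\neq0$,*
$$|\theta_t-\theta_{t-1}+\eta\nabla\mathcal L(\theta_{t-1})|>\rho'\,\eta\,|\nabla\mathcal L(\theta_{t-1})|.$$

Part (ii) allows any number of phases, including changes of stiffness while the knobs are clamped. Taking $\theta_{t-1}=1/\sigma$ makes the gradient equal to $1$, so the lower bound cannot be absorbed into the term $O(\eta^2)$.

For $\kappa_j=1/(a_j\varepsilon)$ and $\varepsilon\to0$, we have $\rho\sim2\prod_j(a_j\varepsilon\Delta_\lambda/4)$. Hence the term $\varepsilon^{k+1}\beta$ in Theorem 1 is optimal for $k$ stiffnesses. In particular, no schedule of nudges at a single stiffness can improve the term $\varepsilon^2\beta$ in (2).

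On the other hand, $\rho$ decreases exponentially with $k$ even if all the stiffnesses are close to each other. This suggests that a narrow range of stiffnesses is enough to remove the bias.

## 4 Vanishing Bias at Bounded Stiffness

Suppose that the stiffness can be set anywhere in a fixed stable interval $[\kappa_-,\kappa_+]$ of length $\Delta_\kappa>0$, so that $\mu=\kappa_-+\lambda_-$. Define
$$\gamma=\frac{I(\Delta_\kappa)}{I(\Delta_\lambda)},\qquad I(a)=\int_0^\infty\frac{dv}{\sqrt{v\,(v+a)\,(v+a+\mu)\,(v+\Delta_\kappa+\mu+\Delta_\lambda)}}.\tag{7}$$

**Theorem 4.** *For every $\delta>0$ there is a constant $K$, depending only on $\delta$, $\kappa_\pm$ and the data of Assumption 2, such that the following holds for all $\eta\in(0,1]$ and $\tau\in(0,1/2]$.*

*(i) There is a sequence of elementary steps with stiffnesses in $[\kappa_-,\kappa_+]$, comprising at most*
$$K\big(\log(1/\tau)+\eta\,\tau^{-\gamma-\delta}\big)$$
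*phases, such that every system satisfying Assumption 2 obeys*
$$\|\theta_t-\varphi_\eta(\theta_{t-1})\|\le\eta\tau.\tag{8}$$

*(ii) Any protocol with stiffnesses in $[\kappa_-,\kappa_+]$ that achieves (8) on all test systems started at $\theta_{t-1}=1$ has at least*
$$K^{-1}\big(\log(1/\tau)+\eta\,\tau^{-\gamma+\delta}\big)$$
*phases.*

Neither the coupling parameter nor the learning rate has to tend to zero here, and the flow is that of the true loss in the Euclidean metric.

Since $I$ is strictly decreasing, $\gamma<1$ exactly when $\Delta_\kappa>\Delta_\lambda$. Taking $\tau$ of order $\eta$ therefore reveals a threshold.

**Corollary 5.** *With stiffnesses in any fixed stable interval, composite Æqprop can achieve*
$$\theta_t=\theta_{t-1}-\eta\,\nabla\mathcal L(\theta_{t-1})+O(\eta^2).\tag{9}$$
*If $\Delta_\kappa>\Delta_\lambda$, the optimal number of phases is $\Theta(\log(1/\eta))$. If $\Delta_\kappa<\Delta_\lambda$, it is $(1/\eta)^{\gamma-1+o(1)}$, with $\gamma>1$.*

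Optimality is meant as in Theorem 4(ii). For example, if $\|H\|\le\Lambda$ and the coupling parameter can vary in $[\varepsilon/2,\varepsilon]$, the logarithmic regime holds as soon as $\varepsilon\Lambda<1/2$.

Theorem 4 also gives a guarantee for the whole training run.

**Corollary 6.** *Suppose that the bounds of Assumption 2 hold for all $\theta$ and all examples, and that $J$ is bounded below. Run the protocol of Theorem 4 on $n\ge16$ independent examples, with $\eta=n^{-1/2}$ and $\tau=n^{-1/4}$. Then*
$$\frac1n\sum_{t=1}^n\mathbb E\,\|\nabla J(\theta_{t-1})\|^2=O(n^{-1/2}).$$
*If $\gamma<2$, this takes $O(\log n)$ phases per example.*

## 5 A Worked Illustration

Consider a Hopfield-like network with one unit, $E=s^2/2-\theta xs$, and the cost $C=(s-y)^2/2$. Then $\mathcal L=(\theta x-y)^2/2$ and $H=-x^2$. For $|x|\le1$ we can take $S=[-1,0]$, so that $\xi_j=2\kappa_j-1$. Theorem 3 gives the following values.

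| Available stiffnesses | Phases per example | Optimal relative bias $\rho$ |
|---|---|---|
| $2$ | 2 | $0.333$ |
| $2,\,3$ | 4 | $0.035$ |
| $2,\,3,\,4$ | 6 | $0.0025$ |

Take two equally likely examples, $(x,y)=(1,1)$ and $(1/2,-2)$. The objective is minimal at $\theta=0$. To first order in $\eta$, the update is $-\eta R(H)\nabla\mathcal L$, where $R(h)=\sum_jc_j/(\kappa_j+h)$. Its mean vanishes at
$$\theta^*=\frac{R(-1)-R(-1/4)}{R(-1)+R(-1/4)/4}.$$
For Æqprop with $\kappa=2$, this is $\theta^*=3/8$. With the three stiffnesses above, $|\theta^*|\le 8\rho/(5(1-\rho))<0.004$. If the whole interval $[2,4]$ is available, then $\Delta_\kappa>\Delta_\lambda$, and (9) holds at logarithmic cost.

## 6 Related Work

**Physical parameter updates.** The closest work is [1]. The model, the elementary step, its centered variant, and the observation that finite coupling creates a bias all come from there. To our knowledge, its error estimates have not been improved since, and no lower bounds were known for this model. Hamiltonian echo backpropagation [3] also lets the physics update the parameters, in time-reversible systems rather than at equilibrium.

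**The bias due to nudging.** For Eqprop, this bias has been reduced by random signs [2], centered differences [4] and multi-point differences [5]. Holomorphic Eqprop removes it with complex-valued nudges [6]. In stochastic bilevel optimization, high-order differences give faster rates [7], which were recently shown to be optimal [8, 9]. High order in $\beta$ alone is therefore a known idea. These methods combine gradient measurements externally, so they have no coupling parameter. By Theorem 3(ii), importing their real nudging schedules into Æqprop cannot remove the bias studied here.

**Mathematical tools.** The weights in Theorem 1 are those of Richardson extrapolation; see [10] for its uses in machine learning, including extrapolation in a regularization parameter. We raise the order of symmetric compositions by the method of Suzuki and Yoshida [11, 12, 13]. The extremal function behind Theorem 3 is the classical Chebyshev–Markov rational function [14]. The exponent $\gamma$ comes from the two-constants theorem [15], combined with a duality argument of the kind used in optimal recovery [16]. Power laws of this type are familiar in analytic continuation [17, 18]. Corollary 6 uses the standard descent argument for nonconvex SGD [19].

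## 7 Discussion, Limitations, and Conclusion

Homeostatic control and clamping can implement gradient descent to any accuracy at finite coupling, provided that the stiffness can vary in an interval. With finitely many stiffnesses a bias remains, and Theorem 3 gives its exact size.

Our analysis assumes smooth equilibria, exact relaxation, and accurately known stiffnesses (only their ratios, in Theorem 1). The weights have both signs, so calibration errors and noise can be amplified. We have not tested the procedure on hardware or in large simulations. Since some steps are reversed, we do not claim the unconditional Lyapunov property that [1] proves for a single step.

The lower bounds concern deterministic protocols chosen in advance. An operator who stores knob values and computes with them can avoid these bounds: two homeostatic phases reveal $\nabla F(\beta,\theta)-\nabla F(0,\theta)$, from which the Eqprop update can be formed. This requires the storage and external update that Æqprop was designed to avoid.

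We do not know whether the loss $\delta$ in Theorem 4 can be removed.

## References

[1] B. Scellier, S. Mishra, Y. Bengio, Y. Ollivier. Agnostic physics-driven deep learning. arXiv:2205.15021, 2022.

[2] B. Scellier, Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 2017.

[3] V. López-Pastor, F. Marquardt. Self-learning machines based on Hamiltonian echo backpropagation. *Phys. Rev. X*, 2023.

[4] A. Laborieux et al. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Front. Neurosci.*, 2021.

[5] N. Zucchet, J. Sacramento. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. *Neural Computation*, 2022.

[6] A. Laborieux, F. Zenke. Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. *NeurIPS*, 2022.

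[7] L. Chen, J. Li, J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. Preprint, 2025.

[8] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

[9] W. Wu et al. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.

[10] F. Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.

[11] M. Suzuki. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. *Phys. Lett. A*, 1990.

[12] H. Yoshida. Construction of higher order symplectic integrators. *Phys. Lett. A*, 1990.

[13] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[14] P. Borwein, T. Erdélyi, J. Zhang. Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *J. London Math. Soc.*, 1994.

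[15] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] C. Micchelli, T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[17] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.

[18] Y. Grabovsky, N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325, 2019.

[19] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

## Appendix A. A Generalization of Theorem 1: Unknown Couplings and the Gradient Flow

Replace the quadratic coupling in (1) with $U(u,\theta)/\varepsilon$, where $U$ is smooth and $\dim u=\dim\theta$. As in [1, Proposition 7], assume that for some $u_0$, at the point $(u_0,\theta_{t-1})$,
$$\partial_\theta U=0,\qquad \partial_\theta^2U\text{ is positive definite},\qquad \partial_u\partial_\theta U\text{ is invertible}.$$
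For $\theta$ near $\theta_{t-1}$, let $u(\theta)$ be the solution of $\partial_\theta U(u,\theta)=0$ near $u_0$, and set $M(\theta)=\partial^2_\theta U(u(\theta),\theta)$. This metric does not depend on the example. For the quadratic coupling it is the identity.

**Theorem 7.** *Under these assumptions and those of Theorem 1:*

*(i) Both conclusions of Theorem 1 hold with $M^{-1}\nabla\mathcal L$ in place of $\nabla\mathcal L$. The numbers $b_j,b'_j$ do not depend on $U$.*

*(ii) For every even $p\geq 2$, there is a sequence of $2k\,3^{p/2-1}$ elementary steps, with coupling parameters among the $a_j\varepsilon$, such that*
$$\theta_t=\varphi^M_{\varepsilon\beta}(\theta_{t-1})+O(\varepsilon^{k+1}\beta+\varepsilon\beta^{p+1}),$$
*where $\varphi^M$ is the flow of $-M^{-1}\nabla\mathcal L$. The nudges are multiples of $\beta$ that depend only on $p$ and the $a_j$.*

## Appendix B. Proofs

The proofs are organized as follows.

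- Section B.1 fixes notation and recalls a classical composition rule.
- Section B.2 proves Theorem 7, which contains Theorem 1.
- Section B.3 gives uniform estimates on steps at finite stiffness.
- Section B.4 computes the effect of any protocol on the test systems.
- Section B.5 proves Theorem 3.
- Section B.6 identifies $\gamma$ and constructs the weights for Theorem 4.
- Sections B.7 and B.8 prove Theorem 4 and its corollaries.

### B.1 Notation and a Composition Rule

Write $\theta^0=\theta_{t-1}$. The equilibrium state $s_\beta(\theta)$ is a critical point of $E+\beta C$, so $\partial_\beta F(\beta,\theta)=C(s_\beta(\theta))$ [1, Theorem 8]. Hence
$$\partial_\beta\nabla F(0,\theta)=\nabla\mathcal L(\theta).\tag{10}$$
The step $T(\varepsilon,\beta,\beta')$ sends $\theta$ to the point $\theta'$ determined by
$$\partial_\theta U(u,\theta)+\varepsilon\nabla F(\beta,\theta)=0,\qquad\partial_\theta U(u,\theta')+\varepsilon\nabla F(\beta',\theta')=0.\tag{11}$$
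For the quadratic coupling, this reads
$$\kappa\theta'+\nabla F(\beta',\theta')=\kappa\theta+\nabla F(\beta,\theta).\tag{12}$$

A smooth family of local maps $\Psi(v)$ is *symmetric* if $\Psi(0)=\mathrm{Id}$ and $\Psi(-v)\circ\Psi(v)=\mathrm{Id}$ for small $v$. The system (11) is unchanged when $(\beta,\theta)$ and $(\beta',\theta')$ are exchanged. By local uniqueness of its solutions, $v\mapsto T(\varepsilon,-cv/2,cv/2)$ is symmetric for every real $c$.

We write $e^{vX}$ for the flow of a vector field $X$.

**Proposition 8** ([11, 12]; [13, Sections II.3–II.5]). *Let $\Psi_1,\dots,\Psi_k$ be symmetric families, and let $X=\sum_j\partial_v\Psi_j(0)$. With $g_p=1/(2-2^{1/(p+1)})$, define*
$$W_2(v)=\Psi_1(v/2)\circ\dots\circ\Psi_k(v/2)\circ\Psi_k(v/2)\circ\dots\circ\Psi_1(v/2),$$
$$W_{p+2}(v)=W_p(g_pv)\circ W_p((1-2g_p)v)\circ W_p(g_pv).$$
*For every even $p$ and every $z$, the Taylor expansions of $W_p(v)(z)$ and $e^{vX}(z)$ at $v=0$ agree through order $p$.*

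By construction, $W_p(v)$ is a composition of $2k\,3^{p/2-1}$ maps of the form $\Psi_j(\alpha v)$. For each $j$, the sum of the corresponding $|\alpha|$ is a number $A_p$ that depends only on $p$.

### B.2 Proof of the High-Order SGD Property (Theorems 1 and 7)

Let $w_j=\prod_{i\ne j}a_i/(a_i-a_j)$ and $d_j=w_j/a_j$. The $w_j$ are nonzero, and Lagrange interpolation at $0$ gives
$$\sum_jw_j=1,\qquad\sum_jw_ja_j^n=0\quad(1\le n<k).\tag{13}$$
We set $b_j'=b_j+d_j$. This choice will cancel the error terms in $\varepsilon$. The offsets $b_j$ remain free, and we use them to cancel the error terms in $\beta$.

**Lemma 9.** *There are real numbers $b_1,\dots,b_k$ such that*
$$\sum_jw_j\int_0^1(b_j+vd_j)^n\,dv=0\qquad(1\le n<k).\tag{14}$$

*Proof.* For $k=1$, take $b_1=0$. For $k\ge2$, define
$$\Gamma_n(z,\alpha)=\sum_jw_j\int_0^1(z_j+\alpha vd_j)^n\,dv\qquad(1\le n<k).$$
By (13), $\Gamma(a,0)=0$. The Jacobian in $z$ at this point is $(n\,w_ja_j^{n-1})_{n,j}$. This is a Vandermonde matrix with rescaled rows and columns, so it has rank $k-1$. By the implicit function theorem, $\Gamma(z,\alpha)=0$ has a solution with $\alpha>0$. Take $b_j=z_j/\alpha$. ∎

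For $a=(1,2)$ we get $w=(2,-1)$ and $d=(2,-1/2)$. The choice $b_j=-d_j/2$ satisfies (14) and gives (4).

*Proof of Theorem 7.* The implicit function theorem makes $s_\beta(\theta)$, and therefore $F$, smooth near $(0,\theta^0)$. Apply it next to the two equations (11) in turn. It shows that $u$ and $\theta'$ are smooth functions of $(\varepsilon,\beta,\beta',\theta)$ in a full neighborhood of $(0,0,0,\theta^0)$. For small $\varepsilon>0$, these equilibria are strict minima, by continuity of the Hessians.

Since $u$ does not depend on $\beta'$, differentiating the second equation gives
$$\partial_{\beta'}\theta'=-\varepsilon\,\big[\partial^2_\theta U(u,\theta')+\varepsilon\nabla^2F(\beta',\theta')\big]^{-1}\partial_\beta\nabla F(\beta',\theta').$$
Integrate from $\beta'=\beta$, where $\theta'=\theta$. This yields
$$\theta'=\theta-\varepsilon(\beta'-\beta)\,D(\varepsilon,\beta,\beta',\theta)$$
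with $D$ smooth. At $\varepsilon=0$ we have $u=u(\theta)$ and $\theta'=\theta$, so
$$D(0,\beta,\beta',\theta)=M(\theta)^{-1}\int_0^1\partial_\beta\nabla F\big(\beta+v(\beta'-\beta),\theta\big)\,dv.\tag{15}$$

(i) The $j$-th step moves $\theta$ by $-\varepsilon\beta\,w_jD(a_j\varepsilon,b_j\beta,b_j'\beta,\theta)$. All intermediate parameters are therefore within $O(\varepsilon\beta)$ of $\theta^0$, and
$$\theta_t-\theta^0=-\varepsilon\beta\,G(\varepsilon,\beta)+O(\varepsilon^2\beta^2),\qquad G(\varepsilon,\beta)=\sum_jw_jD(a_j\varepsilon,b_j\beta,b'_j\beta,\theta^0).$$
In the randomized version, the mean displacement is exactly $-\varepsilon\beta\,G/k$.

By (10), (13) and (15), $G(0,0)=M^{-1}\nabla\mathcal L(\theta^0)$. Taylor expansion in $\varepsilon$ and (13) give $G(\varepsilon,0)=G(0,0)+O(\varepsilon^k)$. Taylor expansion of the integrand in (15), together with (14), gives $G(0,\beta)=G(0,0)+O(\beta^k)$. Since $\partial_\varepsilon\partial_\beta G$ is bounded,
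$$G(\varepsilon,\beta)=G(\varepsilon,0)+G(0,\beta)-G(0,0)+O(\varepsilon\beta)=M^{-1}\nabla\mathcal L(\theta^0)+O(\varepsilon^k+\varepsilon\beta+\beta^k).$$
This proves (i).

(ii) Apply Proposition 8 to $\Psi_j(\beta)=T(a_j\varepsilon,-d_j\beta/2,d_j\beta/2)$. By (13), the associated vector field is
$$X_\varepsilon=-\varepsilon\sum_jw_jD(a_j\varepsilon,0,0,\cdot)=-\varepsilon M^{-1}\nabla\mathcal L+O(\varepsilon^{k+1}),$$
uniformly near $\theta^0$. Grönwall's inequality gives $e^{\beta X_\varepsilon}(\theta^0)=\varphi^M_{\varepsilon\beta}(\theta^0)+O(\varepsilon^{k+1}\beta)$.

The difference $W_p(\beta)(\theta^0)-e^{\beta X_\varepsilon}(\theta^0)$ is smooth in $(\varepsilon,\beta)$. It vanishes identically at $\varepsilon=0$, so its $(p+1)$-th derivative in $\beta$ is $O(\varepsilon)$. Its derivatives in $\beta$ of order at most $p$ vanish at $\beta=0$. It is therefore $O(\varepsilon\beta^{p+1})$. ∎

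### B.3 Uniform Estimates at Finite Stiffness

From here on, the coupling is quadratic and the stiffnesses lie in a stable interval $[\kappa_-,\kappa_+]$. The letter $K$ denotes constants that may change from line to line. They depend only on this interval, on the data of Assumption 2, and on the exponents $\delta,p,\gamma'$ where these appear. Let $\Omega_a$ be the open $a$-neighborhood of the trajectory in Assumption 2.

**Lemma 10.** *For $|\beta|,|\beta'|\le1/K$ and $z\in\Omega_{r/2}$, the elementary step is well defined, and*
$$T(1/\kappa,\beta,\beta')(z)=z-(\beta'-\beta)\,V_\kappa(\beta,\beta',z),\qquad V_\kappa(0,0,z)=(\kappa+H(z))^{-1}\nabla\mathcal L(z).$$
*The function $V_\kappa$ and each of its derivatives are bounded, uniformly in $\kappa$ and in the system.*

*Proof.* The homeostatic phase sets $u=z+\nabla F(\beta,z)/\kappa$. The clamped phase minimizes $\kappa\|u-\theta\|^2/2+F(\beta',\theta)$. If $K_2|\beta'|\le\mu/2$, this function is $\mu/2$-strongly convex on the closed ball of radius $r/2$ around $z$. Its gradient at $z$ has norm at most $K_1|\beta'-\beta|$. When this is less than $\mu r/8$, the function is larger on the boundary of the ball than at $z$. It then has a unique critical point in the ball, which is an interior strict minimum.

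Differentiate (12) repeatedly. Each derivative of positive order of $\theta'$ with respect to $(\beta,\beta',z)$ is a polynomial in $\kappa$, in $(\kappa+\nabla^2F)^{-1}$, and in derivatives of positive order of $\nabla F$. All of these are bounded. In particular,
$$\partial_{\beta'}\theta'=-\big(\kappa+\nabla^2F(\beta',\theta')\big)^{-1}\partial_\beta\nabla F(\beta',\theta').$$
Take for $V_\kappa$ the average of $-\partial_{\beta'}\theta'$ as the second nudge runs from $\beta$ to $\beta'$, and use (10). ∎

In Theorem 4 the number of stiffnesses grows with the accuracy. We need a version of Proposition 8 whose constants do not depend on this number.

**Lemma 11.** *Let $p$ be even and $\sum_{j=1}^k|c_j|\le1$. Form $W_p$ from the families $\Psi_j(v)=T(1/\kappa_j,-c_jv/2,c_jv/2)$, and let $X=-\sum_jc_j(\kappa_j+H)^{-1}\nabla\mathcal L$. Then*
$$\|W_p(v)(z)-e^{vX}(z)\|\le K|v|^{p+1}\qquad\text{for }z\in\Omega_{r/4},\ |v|\le1/K,$$
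*where $K$ does not depend on $k$, the $c_j$ or the $\kappa_j$.*

*Proof.* Let $z_0=z$, and let $z_i(v)$ be the parameter after $i$ elementary steps. By Lemma 10,
$$z_i(v)=z_{i-1}(v)+\alpha_i\,Y_i(v,z_{i-1}(v)),\qquad Y_i(v,z)=-v\,V_{\kappa_{j(i)}}(-\alpha_iv/2,\alpha_iv/2,z),$$
with $\sum_i|\alpha_i|\le A_p$. The total displacement is at most $KA_p|v|$. For small $v$, all the $z_i$ therefore stay in $\Omega_{r/2}$, where the derivatives of $Y_i$ of order at most $p+1$ are bounded by $K$.

We show by induction on $n=1,\dots,p+1$ that the derivatives $z_i^{(n)}$ with respect to $v$ are bounded uniformly in $i$. The $n$-th derivative of $Y_i(v,z_{i-1}(v))$ is $\partial_zY_i\cdot z_{i-1}^{(n)}$, plus terms that involve only lower derivatives of $z_{i-1}$. Those terms are bounded by the induction hypothesis. Thus
$$\|z_i^{(n)}\|\le(1+K|\alpha_i|)\,\|z_{i-1}^{(n)}\|+K|\alpha_i|.$$
Since $z_0^{(n)}=0$, we get $\|z_i^{(n)}\|\le KA_pe^{KA_p}$.

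The field $X$ and its derivatives are bounded because $\sum_j|c_j|\le1$. So the $(p+1)$-th derivative of $v\mapsto e^{vX}(z)$ is bounded too. Proposition 8 and Taylor's formula give the claim. ∎

### B.4 Arbitrary Protocols on the Test Systems

**Lemma 12.** *Consider a protocol with $N$ phases, run at stiffnesses $\kappa^{(1)},\dots,\kappa^{(N)}$. On the test system (5), it multiplies $\theta$ by a number $m(h,\sigma)>0$, and*
$$Z(h):=\frac{m(h,\sigma)}{m(h,0)}=\prod_{i=1}^N\Big(1+\frac{\sigma\ell_i}{\kappa^{(i)}+h}\Big)^{n_i}.\tag{16}$$
*The numbers $n_i\in\{-1,0,1\}$ and $\ell_i\in[-2\bar\beta,2\bar\beta]$ do not depend on $h$ or $\sigma$.*

*Proof.* Minimizing over $s$ gives
$$F(\beta,\theta)=\tfrac12\big(h+\sigma\ell(\beta)\big)\theta^2,\qquad \ell(\beta)=\frac{2\bar\beta\beta}{2\bar\beta+\beta}.$$
Let $\ell_i$ be the value of $\ell$ in phase $i$, so that $|\ell_i|\le2\bar\beta$. At the end of that phase, $u=\chi_i\theta$, where
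$$\chi_i=(\kappa^{(i)}+h+\sigma\ell_i)/\kappa^{(i)}>0.$$
A homeostatic phase leaves $\theta$ unchanged. A clamped phase leaves $u$ unchanged, so it multiplies $\theta$ by $\chi_{i-1}/\chi_i$. Therefore $m=\prod_i\chi_i^{n_i}$, where
$$n_i=\mathbf 1\{\text{phase }i+1\text{ exists and is clamped}\}-\mathbf 1\{\text{phase }i\text{ is clamped}\}.$$
Dividing by the same expression at $\sigma=0$ gives (16). ∎

### B.5 Proof of the Optimal Bias (Theorem 3)

We use the change of variable
$$h=\frac{\lambda_++\lambda_-}2+\frac{\Delta_\lambda}4\Big(\zeta+\frac1\zeta\Big).\tag{17}$$
It maps the unit disc conformally onto the complement of $S$ in the Riemann sphere. It sends the unit circle onto $S$, the origin to $\infty$, and $-q_j$ to $-\kappa_j$. The next lemma is classical [14]; we include a short proof.

**Lemma 13.** *Among functions $R(h)=\sum_{j=1}^kc_j/(\kappa_j+h)$ with real $c_j$, the minimum of $\max_S|1-R|$ is $\rho$. It is attained by the weights (6).*

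*Proof.* Let $\Phi(\zeta)=\prod_j(\zeta+q_j)/(1+q_j\zeta)$. Since $\Phi(1/\zeta)=1/\Phi(\zeta)$, the function $Q=(\Phi+1/\Phi)/2$ is rational in $h$. Its poles are the $-\kappa_j$, and they are simple. Since $q_j=e^{-\operatorname{arcosh}\xi_j}$, we have $Q(\infty)=1/\rho$. Hence $R^*=1-\rho Q$ has the required form.

At $\zeta=-q_j$, the residue of $1/\Phi$ in $\zeta$ is $(1-q_j^2)\prod_{i\ne j}(1-q_iq_j)/(q_i-q_j)$, and $dh/d\zeta=-\Delta_\lambda(1-q_j^2)/(4q_j^2)$. Using $(1-q_j^2)^2/(4q_j^2)=\xi_j^2-1$, we find that the coefficients of $R^*$ are those in (6).

As $\zeta$ runs through the upper half of the unit circle, $|\Phi|=1$ and $\arg\Phi$ increases from $0$ to $k\pi$. So $|Q|\le1$ on $S$, and $Q$ takes the values $\pm1$ alternately at $k+1$ points. If some $R$ had $\max_S|1-R|<\rho$, then $R-R^*$ would alternate in sign at these points and have $k$ zeros in $S$. Its numerator has degree at most $k-1$, so $R=R^*$, a contradiction. ∎

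*Proof of Theorem 3.* (i) By Lemma 10, the total displacement is $-\eta R^*(H(\theta^0))\nabla\mathcal L(\theta^0)+O(\eta^2)$. The matrix $H$ is symmetric with eigenvalues in $S$, so $\|R^*(H)-\mathrm{Id}\|\le\rho$.

(ii) On a test system, the error divided by $\eta|\nabla\mathcal L|$ is $|m(h,\sigma)-1+\eta\sigma|/(\eta\sigma)$, for any nonzero starting point. If $m(h,0)\ne1$ for some $h\in S$, this tends to infinity as $\sigma\to0$. Otherwise, by (16), it tends to
$$\Big|1+\frac1\eta\sum_i\frac{n_i\ell_i}{\kappa^{(i)}+h}\Big|.$$
Each $\kappa^{(i)}$ is one of $\kappa_1,\dots,\kappa_k$. By Lemma 13, this limit is at least $\rho$ for some $h\in S$. Fix that $h$ and take $\sigma$ small enough. ∎

### B.6 The Exponent $\gamma$ and the Choice of Weights

Let $P=[-\kappa_+,-\kappa_-]$. This interval lies to the left of $S$, at distance $\mu$. The Schwarz–Christoffel integral
$$\int^z\frac{dz'}{\sqrt{(z'+\kappa_+)(z'+\kappa_-)(z'-\lambda_-)(z'-\lambda_+)}}$$
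maps the upper half-plane onto a rectangle, with $P$ and $S$ sent to opposite sides. Let $\omega$ be the pullback of the affine coordinate that equals $0$ on the first of these sides and $1$ on the second. Extend it by $\omega(\bar z)=\omega(z)$.

The function $\omega$ is continuous on the Riemann sphere, with $\omega^{-1}(0)=P$ and $\omega^{-1}(1)=S$. By the reflection principle, it is harmonic elsewhere, including at $\infty$. The half-lines $(-\infty,-\kappa_+]$ and $[\lambda_+,\infty)$ together form one side of the rectangle, and their images have lengths $I(\Delta_\kappa)$ and $I(\Delta_\lambda)$. Therefore
$$\omega_\infty:=\omega(\infty)=\frac{I(\Delta_\kappa)}{I(\Delta_\kappa)+I(\Delta_\lambda)},\qquad\gamma=\frac{\omega_\infty}{1-\omega_\infty}.\tag{18}$$

Both halves of Theorem 4 rest on the following form of the two-constants theorem.

**Lemma 14.** *Let $0\le\alpha_0<\omega_\infty<\alpha_1\le1$. Let $f$ be holomorphic near $\{\alpha_0\le\omega\le\alpha_1\}$. Suppose that $|f|\le M_i$ on $\{\omega=\alpha_i\}$ for $i=0,1$, with $M_i>0$. Then*
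$$|f(\infty)|^{\alpha_1-\alpha_0}\le M_0^{\alpha_1-\omega_\infty}\,M_1^{\omega_\infty-\alpha_0}.$$

*Proof.* The function $(\alpha_1-\alpha_0)\log|f|-(\alpha_1-\omega)\log M_0-(\omega-\alpha_0)\log M_1$ is subharmonic on $\{\alpha_0<\omega<\alpha_1\}$ and nonpositive on the boundary of this set. By the maximum principle, it is nonpositive at $\infty$. ∎

**Lemma 15.** *Let $\gamma'>\gamma$. For every $\tau\in(0,1/2]$ there is a function $R(h)=\sum_{j=1}^kc_j/(\kappa_j+h)$, with $\kappa_j\in[\kappa_-,\kappa_+]$, such that*
$$\max_S|1-R|\le\tau,\qquad\sum_j|c_j|\le K\tau^{-\gamma'},\qquad k\le K\log(1/\tau).$$

*Proof.* We first bound the weights. Let $\mathcal R_B$ be the convex set of all finite sums of this form with $\sum_j|c_j|\le B$. Suppose that its distance to the constant $1$, in the uniform norm on $S$, exceeds $\tau/4$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $S$, of total variation $1$, with
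$$\nu(S)-\int R\,d\nu>\tau/4\qquad\text{for all }R\in\mathcal R_B.$$
Taking $R=0$ and $R=\pm B/(\kappa+h)$ gives
$$\nu(S)>\tau/4,\qquad\Big|\int\frac{d\nu(h)}{\kappa+h}\Big|\le\frac{\nu(S)}B\quad\text{for all }\kappa\in[\kappa_-,\kappa_+].$$

Consider
$$f(z)=\int\frac{\lambda_--z}{h-z}\,d\nu(h).$$
It is holomorphic off $S$, with $f(\infty)=\nu(S)$ and $|f|\le K\nu(S)/B$ on $P$. Put $\alpha=\omega_\infty(1+1/\gamma')$, which lies in $(\omega_\infty,1)$ by (18). The set $\{\omega\le\alpha\}$ is compact in the sphere and disjoint from $S$, so $|f|\le K$ on it. Lemma 14 with $(\alpha_0,\alpha_1)=(0,\alpha)$ gives
$$\nu(S)^\alpha\le K\big(\nu(S)/B\big)^{\alpha-\omega_\infty}.$$
Hence $B\le K\nu(S)^{-\gamma'}\le K\tau^{-\gamma'}$. So if $B$ is a sufficiently large multiple of $\tau^{-\gamma'}$, the distance is at most $\tau/4$, and some $R\in\mathcal R_B$ has $\max_S|1-R|\le\tau/2$.

We now reduce the number of terms, by Carathéodory's argument. If $R$ has more than $k$ nonzero terms, the vectors $(1,\kappa_j,\dots,\kappa_j^{k-1})$ are linearly dependent. Move the weights along a linear dependence, in a direction in which $\sum_j|c_j|$ does not increase, until one weight vanishes. Repeating this gives $\tilde R\in\mathcal R_B$ with at most $k$ terms and the same moments $\sum_jc_j\kappa_j^n$ for $n<k$.

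Let $\bar\kappa$ be the midpoint of $[\kappa_-,\kappa_+]$, and let $q=\Delta_\kappa/(\Delta_\kappa+2\mu)<1$. For $h\in S$ and $\kappa\in[\kappa_-,\kappa_+]$,
$$\Big|\frac1{\kappa+h}-\sum_{n<k}\frac{(\bar\kappa-\kappa)^n}{(\bar\kappa+h)^{n+1}}\Big|=\frac1{\kappa+h}\,\Big|\frac{\bar\kappa-\kappa}{\bar\kappa+h}\Big|^k\le\frac{q^k}\mu.$$
The sum is a polynomial in $\kappa$ of degree less than $k$. Since the moments agree, $\max_S|R-\tilde R|\le2Bq^k/\mu$. This is at most $\tau/2$ for some $k\le K\log(1/\tau)$. ∎

### B.7 Proof of the Optimal Number of Phases (Theorem 4)

*Proof of (i).* Choose $\gamma'>\gamma$ and an even $p$ such that
$$\gamma'(1+1/p)+1/p<\gamma+\delta.\tag{19}$$
Let $\tau'=\tau/K'$, where $K'\ge1$ is a constant to be fixed below. Lemma 15 with accuracy $\tau'$ provides a function $R$ with weights $c_j$, and a number $B$ with
$$\max\Big\{1,\sum_j|c_j|\Big\}\le B\le K\tau'^{-\gamma'}.$$
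Let $W_p$ and $X=-R(H)\nabla\mathcal L/B$ be as in Lemma 11, for the weights $c_j/B$. The protocol consists of $n$ repetitions of $W_p(v)$, where
$$n=\big\lceil\eta B\,(B/\tau')^{1/p}\big\rceil,\qquad v=\eta B/n.$$
Then $v\le(\tau'/B)^{1/p}$, so $v$ is small enough for Lemma 11 when $K'$ is large. Also $nv^{p+1}=\eta Bv^p\le\eta\tau'$.

Let $z_i$ be the parameter after $i$ repetitions, and let $e_i=\|z_i-\varphi_{i\eta/n}(\theta^0)\|$. The map $e^{vX}$ is the flow of $-R(H)\nabla\mathcal L$ at time $\eta/n$. On $\Omega_r$, this vector field differs from $-\nabla\mathcal L$ by at most $K_1\tau'$. Moreover, $\nabla\mathcal L$ is $K_2$-Lipschitz on each ball of radius $r$ centered on the trajectory. As long as the distance to the gradient flow stays below $r/4$, Grönwall's inequality and Lemma 11 give
$$e_{i+1}\le\exp(K_2\eta/n)\,\big(e_i+K_1\tau'\eta/n\big)+Kv^{p+1}.$$
The first term on the right also bounds the distance between the two flows at intermediate times. Since $e_0=0$ and $\eta\le1$, all these distances are at most
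$$\exp(K_2)\,(K_1\eta\tau'+Knv^{p+1})\le K\eta\tau',$$
with $K$ independent of $K'$. Fix $K'$ so large that $K\tau'\le\min\{\tau,r/8\}$. The distance then never reaches $r/4$, and $e_n\le\eta\tau$. This is (8).

The number of phases is
$$4k\,3^{p/2-1}\,n\le K\log(1/\tau)\,\big(1+\eta\,\tau^{-\gamma'(1+1/p)-1/p}\big).$$
By (19), this is at most $K(\log(1/\tau)+\eta\tau^{-\gamma-\delta})$. ∎

*Proof of (ii).* By (18), we can choose $\alpha\in(0,\omega_\infty)$ with $(\omega_\infty-\alpha)/(1-\omega_\infty)\ge\gamma-\delta$. Fix an admissible $\sigma>0$ so small that
$$P_\sigma=[-\kappa_+-2\bar\beta\sigma,\ -\kappa_-+2\bar\beta\sigma]$$
is contained in the open set $\{\omega<\alpha\}$. This choice does not depend on $\eta$, $\tau$ or the protocol.

Suppose that a protocol with $N$ phases achieves (8). Applying (8) to the test systems $(h,\sigma)$ and $(h,0)$ gives, for all $h\in S$,
$$|m(h,\sigma)-e^{-\eta\sigma}|\le\eta\tau,\qquad|m(h,0)-1|\le\eta\tau.$$
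Since $e^{\eta\sigma}\eta\tau\le\sqrt e/2<1$, we may take logarithms. The function $Z$ of (16) then satisfies
$$|\log Z+\eta\sigma|\le K\eta\tau\quad\text{and}\quad|Z-e^{-\eta\sigma}|\le K\eta\tau\qquad\text{on }S.\tag{20}$$

*The power term.* Define
$$f(z)=1+\frac1\eta\sum_{i=1}^Nn_i\int_0^{\ell_i}\frac{dv}{\kappa^{(i)}+z+\sigma v}.$$
This function is holomorphic off $P_\sigma$, and $f(\infty)=1$. On $S$ it equals $1+(\log Z)/(\eta\sigma)$, so $|f|\le K\tau$ there by (20). The set $\{\omega\ge\alpha\}$ is at positive distance from $P_\sigma$, so on this set $|f|\le KN/\eta$. Here we used $N/\eta\ge1$ to absorb the constant term. Lemma 14 with $(\alpha_0,\alpha_1)=(\alpha,1)$ gives
$$1\le(KN/\eta)^{1-\omega_\infty}\,(K\tau)^{\omega_\infty-\alpha}.$$
Therefore $N\ge\eta\,\tau^{-\gamma+\delta}/K$.

*The logarithmic term.* The rational function $Z-e^{-\eta\sigma}$ has at most $N$ poles, counted with multiplicity, all in $P_\sigma$. Its value at $\infty$ is $1-e^{-\eta\sigma}\ge\eta\sigma/2$.

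In the variable $\zeta$ of (17), its poles in the unit disc are points $-q$ with $q_*\le q<1$, where $q_*\in(0,1)$ depends only on $P_\sigma$ and $S$. Multiply the function by one factor $(\zeta+q)/(1+q\zeta)$ for each pole. The product is holomorphic on the closed disc. By (20), its modulus is at most $K\eta\tau$ on the circle. The maximum principle at $\zeta=0$ gives
$$q_*^N\,\eta\sigma/2\le K\eta\tau.$$
Since $N\ge1$, this implies $N\ge\log(1/\tau)/K$. Averaging the two lower bounds proves (ii). ∎

### B.8 Proof of Corollaries 5 and 6

By (10), $\|\nabla\mathcal L\|\le K_1$ and $\|\nabla^2\mathcal L\|\le K_2$. Hence
$$\|\varphi_\eta(\theta^0)-\theta^0+\eta\nabla\mathcal L(\theta^0)\|\le K_1K_2\eta^2/2.\tag{21}$$
Thus (9) is equivalent to (8) with $\tau$ a constant multiple of $\eta$. Corollary 5 follows from Theorem 4, taking $\delta<1-\gamma$ when $\gamma<1$.

For Corollary 6, (8) and (21) give $\theta_t=\theta_{t-1}-\eta\nabla\mathcal L(\theta_{t-1},x_t,y_t)+\eta e_t$, with $\|e_t\|\le K(\tau+\eta)$. The gradient of $J$ is $K_2$-Lipschitz. Conditionally on $\theta_{t-1}$, the inequality $\langle\nabla J,e_t\rangle\le\frac12\|\nabla J\|^2+\frac12\|e_t\|^2$ therefore yields
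$$\mathbb E\,[J(\theta_t)\mid\theta_{t-1}]\le J(\theta_{t-1})-\frac\eta2\|\nabla J(\theta_{t-1})\|^2+K\eta\tau^2+K\eta^2.$$
Taking expectations and summing over $t$,
$$\frac1n\sum_{t=1}^n\mathbb E\,\|\nabla J(\theta_{t-1})\|^2\le\frac{2\,(J(\theta_0)-\inf J)}{\eta n}+K(\tau^2+\eta)=O(n^{-1/2}).$$
Finally, $\eta\tau^{-\gamma-\delta}=n^{(\gamma+\delta-2)/4}$, which is at most $1$ if $\delta\le2-\gamma$. When $\gamma<2$, Theorem 4 therefore uses $O(\log n)$ phases per example. ∎
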